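# How Much Crowd Does an Expert Need? Max-Finding with Fewer Naïve Comparisons

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anagnostopoulos et al. (SIGMOD 2015) approximate the maximum of $n$ elements to within twice the experts' threshold, using $4nu$ comparisons by naïve workers and $O(u^{3/2})$ by experts. Here $u$ is a known bound on the number of elements that naïve workers can confuse with the maximum. We work in their threshold model, without residual errors and with $n\ge 2u$.

If a failure probability $\varepsilon\le 1/2$ is allowed, we reduce the number of naïve comparisons to
$$O\left(n\cdot\min\left\{u,\left\lceil \frac{\log(1/\varepsilon)}{\log(n/u)}\right\rceil\right\}\right),$$
with the same accuracy and asymptotically no more expert comparisons. For fixed $\varepsilon>0$ and $u=o(n)$ the count is $(1+o(1))n$. If the experts are exact, we also give a deterministic algorithm with $O(n^2/E)$ naïve comparisons, for every expert budget $E$ above a constant multiple of $u\log(n/u)$.

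The first bound is optimal for imprecise experts, and the smaller of the two is optimal for exact experts, however the two classes of workers are interleaved. These lower bounds assume $\varepsilon\le1/4$, at most $n/288$ expert comparisons, and a naïve threshold more than twice the expert one.

**Keywords:** crowdsourcing; max algorithm; imprecise comparisons; lower bounds

## 1. INTRODUCTION

Suppose that we must choose the best of a million photographs. A professional can rank two very similar pictures, but we cannot afford to show her the whole collection. The crowd is cheap, but about a thousand of the pictures look to it as good as the best one. It is natural to let the crowd prepare a shortlist and leave the final choice to the professional.

Anagnostopoulos, Becchetti, Fazzone, Mele, and Riondato [3] formalized this setting. *Naïve* workers compare two elements correctly when their values differ by more than $\delta_{\mathrm n}$, and *experts* do so when they differ by more than a smaller threshold $\delta_{\mathrm e}$. Suppose that at most $u$ elements are within $\delta_{\mathrm n}$ of the maximum. Theorem 1 of [3] finds an element within $2\delta_{\mathrm e}$ of the maximum with $4nu$ naïve and $O(u^{3/2})$ expert comparisons. In our example, the first bound is four billion questions.

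The same paper shows that $\Omega(nu)$ questions are needed by any procedure that uses only naïve workers, discards half of the input, and never discards the maximum. This leaves two ways to save: we can accept a small probability of failure, or we can consult the experts while the shortlist is being built. We determine how much each of them saves.

### 1.1 Contributions and Roadmap

Throughout, there are no residual errors, $u$ is known, $r=n/u\ge2$, and logarithms are binary. For a failure probability $\varepsilon\in[0,1/2]$ and $x>1$, define
$$\kappa(x)=\min\left\{u,\left\lceil\frac{\log(1/\varepsilon)}{\log x}\right\rceil\right\},$$
with $\kappa(x)=u$ when $\varepsilon=0$.

- We obtain the accuracy of [3], with probability at least $1-\varepsilon$, using $O(n\kappa(r))$ naïve and $O(u\min\{\sqrt u,\log(1/\varepsilon)\})$ expert comparisons. For every fixed $\gamma\in(0,1)$ there is a constant $C$ such that the first bound becomes $(1+\gamma)n\kappa(r/C)$ once $r\ge C^2$ (Theorem 1).
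- For exact experts ($\delta_{\mathrm e}=0$) and any $m\ge 1$, we give a deterministic algorithm with $2n^2/m$ naïve and $O(m+u\log r)$ expert comparisons. It extends to imprecise experts, at a higher expert cost, if $u$ also bounds a slightly wider neighborhood of the maximum (Theorem 2).
- We prove matching lower bounds for arbitrary algorithms, when $\delta_{\mathrm n}>2\delta_{\mathrm e}$, $\varepsilon\le1/4$, and the expert budget is at most $n/288$. For imprecise experts and an $o(n)$ expert budget, the leading constants also match, unless $\varepsilon$ is of the order of a fixed power $r^{-j}$, $j\ge0$ an integer (Theorem 3 and Corollary 1).

For example, take $u=n^{2/5}$ and $\varepsilon=1/n$. The naïve count falls from $4n^{7/5}$ to $(2+o(1))n$. Under the hypotheses of the last item, the constant $2$ is optimal.

We do not improve the exponent $3/2$ of the deterministic expert phase. Section 2 reviews earlier work, Section 3 fixes the model, and Section 4 contains the algorithms and the lower bounds.

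## 2. RELATED WORK

Ajtai et al. [2] studied a single class of workers with threshold $\delta$. We use three of their results on sets of $s$ elements:

- An element with the most wins in an all-play-all tournament is within $2\delta$ of the maximum.
- The deterministic algorithm 2-MaxFind gives the same guarantee with at most $2s^{3/2}$ comparisons.
- For fixed $j\ge2$, $O(s^{1+2^{1-j}})$ deterministic comparisons produce a ranking in which no element exceeds a higher-ranked one by more than $j\delta$.

Deterministic max-finding with error $2\delta$ is equivalent to finding a king in a tournament, for which Shen et al. [10] gave the bounds $\Omega(s^{4/3})$ and $O(s^{3/2})$; see [8] for recent progress on approximate kings. Acharya et al. [1] obtained error $2\delta$ with probability $1-\varepsilon$ using $O(s\log(1/\varepsilon))$ comparisons. Our randomized second phase is a variant of their algorithm.

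Both [1] and [2] observe that the maximum is likely to survive games against random opponents when few elements are close to it. This observation is also our starting point. Those papers do not consider two classes of workers, or the cost of a shortlist of size $O(u)$ as a function of $n$, $u$, and $\varepsilon$.

The closest work on shortlists is by Dang and Huang [7]. In their model, $k$ corrupted elements behave arbitrarily and the others are totally ordered. They find $2k+1$ elements containing the uncorrupted maximum with about $2nk$ deterministic comparisons. They also give a randomized algorithm with $O(n+k\operatorname{polylog}k)$ comparisons and failure probability $1/\operatorname{polylog}k$. Appendix A applies our first phase to their model. Beretta et al. [4] find a player with the fewest losses in a tournament. Their elimination rule already gives a shortlist with $nu$ comparisons, and we restate it as Lemma 1.

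Expensive verification has also been studied for sorting [11] and for top-$k$ selection from numerical scores [9], in models different from ours.

We borrow several further ideas. The weights in Lemma 3 form a sequential likelihood-ratio test in the sense of Wald [12]. Representing small groups by their winners is standard in the search for kings [2, 5]. Our lower bound combines the adversary of [2, 10], which favors the element with fewer wins, with the device of [3, 7] of turning a rarely defeated element into the maximum.

## 3. MODELING CROWDSOURCING

### 3.1 Threshold Model with Experts

**Elements and workers.** The input is a set $L$ of $n$ elements with unknown, fixed real values, and $M$ denotes an element of maximum value. A worker with threshold $\delta$ returns the larger of two elements whenever their values differ by more than $\delta$. Otherwise an adversary chooses the answer. The adversary knows the values and everything that has happened so far, but not the future random choices of the algorithm. Naïve workers have threshold $\delta_{\mathrm n}$, and experts have threshold $\delta_{\mathrm e}\in[0,\delta_{\mathrm n})$. As in the analysis of [3], there are no other errors.

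**The promise.** The algorithm is given an integer $u\le n/2$ such that at most $u$ elements, including $M$, are within $\delta_{\mathrm n}$ of $M$. We call these elements, other than $M$, its *rivals*. There are at most $u-1$ rivals, and only a rival can beat $M$ in a naïve comparison.

### 3.2 Cost Model

An *$(N,E,\varepsilon)$-algorithm* has two properties on every valid input and against every adversary. It makes at most $N$ naïve and $E$ expert comparisons in every execution, and it returns an element within $2\delta_{\mathrm e}$ of $M$ with probability at least $1-\varepsilon$.

Its monetary cost is $c_{\mathrm n}N+c_{\mathrm e}E$, where $c_{\mathrm e}\ge c_{\mathrm n}$ are the two prices. We write $N^*(E,\varepsilon)$ for the least $N$ for which such an algorithm exists. For $0<\varepsilon\le1/2$ we set $\ell=\log(1/\varepsilon)\ge1$.

## 4. FINDING THE MAXIMUM ELEMENT

### 4.1 A Randomized Two-Phase Algorithm

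Our first algorithm keeps the two phases of [3] and relaxes the task of the first.

PROBLEM 1. *Using only naïve workers, find a set of $O(u)$ elements that contains $M$ with probability at least $1-\varepsilon/2$.*

#### 4.1.1 First phase

We use three procedures. Each maintains a set $A$ of surviving elements. None of them discards an element that has just won, so $A$ never becomes empty. The first procedure is deterministic.

LEMMA 1 (after [4]). *At most $nu$ naïve comparisons suffice to find a set of at most $2u-1$ elements that contains $M$.*

PROOF. Keep comparing two survivors that have not yet met, and discard an element at its $u$-th loss. Every comparison causes one loss, so there are at most $nu$ comparisons. The maximum loses at most $u-1$ times and survives. The $s$ final survivors have all met, so $\binom s2\le s(u-1)$, which gives $s\le2u-1$. □

A random opponent is rarely a rival, so with random opponents we can discard an element after far fewer losses. By a *random round* we mean choosing a uniformly random maximum matching of $A$ and comparing the matched pairs.

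> **Algorithm 1: Count$(A,b,k)$**, for positive integers $b,k$.
>
> While $|A|>b$, play a random round and discard every element that has now lost $k$ times during this call.

LEMMA 2. *Suppose that initially $|A|\le a$. Count makes at most $ka$ comparisons. If $M\in A$, it discards $M$ with probability at most $(6au/b^2)^k$.*

PROOF. No element loses more than $k$ times, which proves the first claim. Every round has at least $b/2$ comparisons, so there are at most $T=\lfloor 2ka/b\rfloor$ rounds.

Given the past, the probability that $M$ meets a rival in the next round is at most $(u-1)/(|A|-1)\le u/b$. Hence $M$ loses in each of $k$ specified rounds with probability at most $(u/b)^k$. A union bound gives
$$\binom Tk\left(\frac ub\right)^k\le\left(\frac{3T}{k}\cdot\frac ub\right)^k\le\left(\frac{6au}{b^2}\right)^k. \qquad\square$$

This bound is useless when $|A|$ is a small multiple of $u$. In that range we also give credit for wins.

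> **Algorithm 2: Weigh$(A,u,\gamma,\beta)$**, for $\gamma\in(0,1]$ and $\beta\in(0,1)$.
>
> Give every element weight $1$. While $|A|>(2+\gamma)u$:
> 1. Play a random round.
> 2. Multiply each loser's weight by $(2+\gamma)/2$ and each winner's weight by $(2+\gamma)/(2+2\gamma)$.
> 3. Discard the elements of weight at least $1/\beta$.

LEMMA 3. *On a set of $a$ elements, Weigh makes at most $9\gamma^{-2}a\ln(2/\beta)$ comparisons, whatever the answers. If $M\in A$ and at most $u-1$ elements of $A$ are able to beat $M$, it discards $M$ with probability at most $\beta$.*

PROOF. Consider the product of all $a$ weights, including those of discarded elements. Each comparison multiplies it by
$$\frac{(2+\gamma)^2}{4+4\gamma}\ge1+\frac{\gamma^2}{8}\ge\exp(\gamma^2/9).$$
No weight ever exceeds $2/\beta$, so the product never exceeds $(2/\beta)^a$. This proves the first claim.

Condition on the past and on $M$ being matched in the next round. Its opponent is uniform, so $M$ loses with probability
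$$q\le\frac{u-1}{|A|-1}\le\frac u{|A|}\le\frac1{2+\gamma}.$$
The expected factor applied to its weight is
$$q\,\frac{2+\gamma}{2}+(1-q)\,\frac{2+\gamma}{2+2\gamma}.$$
This expression increases with $q$ and equals $1$ at $q=1/(2+\gamma)$. The weight of $M$ is therefore a nonnegative supermartingale starting at $1$. By optional stopping, it reaches $1/\beta$ with probability at most $\beta$. □

We now halve the set repeatedly with Count and finish with Weigh.

LEMMA 4. *There is an absolute constant $c_0\ge1$ with the following property. Let $\gamma\in(0,1]$, $0<\varepsilon\le1/2$, and $a\ge2u$. A set of at most $a$ elements can be reduced to at most $(2+\gamma)u$ elements with at most*
$$c_0\gamma^{-2}a\left(1+\frac{\ell}{\log(a/u)}\right)$$
*naïve comparisons. If the set contains $M$, then $M$ is discarded with probability at most $\varepsilon/4$.*

PROOF. Let $I=\lceil\log(a/u)\rceil$. For $i=I-1,I-2,\dots,8$, run Count$(A,2^iu,k_i)$ with $k_i=1+\lceil2\ell/i\rceil$. There are no such calls if $I\le8$. Then run Weigh$(A,u,\gamma,\varepsilon/8)$.

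Call $i$ starts with at most $2^{i+1}u$ elements. By Lemma 2 and the inequality $i-4\ge i/2$, it discards $M$ with probability at most
$$(12/2^i)^{k_i}\le2^{-(i-4)k_i}\le2^{4-i}\varepsilon .$$
These bounds sum to at most $\varepsilon/8$ over $i\ge8$, and Weigh adds at most $\varepsilon/8$.

Since $2^i/i$ grows geometrically for $i\ge8$, the calls to Count cost at most
$$\sum_{i=8}^{I-1}2^{i+1}u\left(2+\frac{2\ell}i\right)=O\left(2^Iu\left(1+\frac\ell I\right)\right),$$
and $2^Iu<2a$. Weigh starts with at most $256u$ elements and costs $O(\gamma^{-2}u\ell)$. The claim follows because $u\le a/\log(a/u)$. □

#### 4.1.2 Second phase

The experts have two options on the shortlist. One is 2-MaxFind, as in [3]. The other is the following result, essentially due to Acharya et al. [1]. We need its cost bound to hold in every execution, so we give a proof in Appendix B.

LEMMA 5. *Let $0<\varepsilon\le1/2$. On a set of $s$ elements, there is a procedure that always makes $O(s\ell)$ expert comparisons. If the set contains $M$, it returns an element within $2\delta_{\mathrm e}$ of $M$ with probability at least $1-\varepsilon/2$.*

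### 4.2 Analysis of the Algorithm

THEOREM 1. *Let $0\le\varepsilon\le1/2$.*

*(a) There is an $(N,E,\varepsilon)$-algorithm with*
$$N=O(n\kappa(r))\qquad\text{and}\qquad E=O\big(u\min\{\sqrt u,\log(1/\varepsilon)\}\big).$$

*(b) For every $\gamma\in(0,1)$ there is a constant $C>1$ such that, if $r\ge C^2$, one can take*
$$N=(1+\gamma)\,n\,\kappa(r/C)$$
*with the same bound on $E$. The experts then see at most $(2+\gamma)u$ elements.*

PROOF. In both parts we solve Problem 1 with a set of at most $3u$ elements. We then run the cheaper of 2-MaxFind and Lemma 5, always using 2-MaxFind if $\varepsilon=0$. This gives the stated expert cost and a total failure probability of at most $\varepsilon$.

(a) If $\kappa(r)=u$, use Lemma 1. Otherwise $\kappa(r)=\lceil\ell/\log r\rceil$, and Lemma 4 with $a=n$ and $\gamma=1$ costs at most $2c_0n\kappa(r)$.

(b) Put $\omega=\lceil6c_0/\gamma^3\rceil$, $C=24\omega^2$, and $k=\kappa(r/C)$. If $k=u$, use Lemma 1. Otherwise $(r/C)^{-k}\le\varepsilon$, and we first run Count$(L,b,k)$ with $b=\lceil n/\omega\rceil$. By Lemma 2, this costs at most $nk$ and discards $M$ with probability at most
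$$\left(\frac{6\omega^2}r\right)^k=\left(\frac C{4r}\right)^k\le\frac\varepsilon4 .$$

Next apply Lemma 4 with $a=b$, which adds at most $\varepsilon/4$ to the failure probability. We have $b\le2n/\omega$, $b/u\ge r/\omega\ge\sqrt r\ge2$, and $\ell/\log r\le k$. The additional cost is therefore at most
$$c_0\gamma^{-2}\,\frac{2n}\omega\,(1+2k)\le\frac{6c_0}{\gamma^2\omega}\,nk\le\gamma nk. \qquad\square$$

For fixed $\varepsilon>0$ and $r\to\infty$, we eventually have $\kappa(r/C)=1$. Letting $\gamma$ tend to zero slowly gives $(1+o(1))n$ naïve and $O(u)$ expert comparisons.

### 4.3 Letting the Experts Guide the Crowd

We now turn to deterministic algorithms. If experts certify that an element $y$ is not within $\delta_{\mathrm n}$ of $M$, then a single naïve loss to $y$ proves that the loser is not $M$. The following algorithm collects elements with many naïve wins and has the experts certify most of them.

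Its parameters are a real $m\ge1$ and a slack $\Delta\ge0$. It assumes that at most $u$ elements are within $\delta_{\mathrm n}+\Delta$ of $M$.

> **Algorithm 3: Guided filtering.**
>
> Start with $A=L$. For $i=0,1,\dots$, while $|A|>4u$:
> 1. Let $h=\min\{|A|,\max\{4u,\lceil m(3/4)^i\rceil\}\}$. Split $A$ into $h$ groups whose sizes differ by at most one.
> 2. In each group, play a naïve all-play-all tournament and choose as *leader* an element with the most wins.
> 3. Use the experts to *protect* $u$ leaders, so that no unprotected leader exceeds a protected one in value by more than $\Delta$.
> 4. Discard every unprotected leader, together with the elements that it beat in step 2.
>
> Finally, let the experts choose among the survivors.

THEOREM 2. *Let $m\ge1$.*

*(a) If $\delta_{\mathrm e}=0$, a deterministic algorithm finds a maximum element with at most $2n^2/m$ naïve and $O(m+u\log r)$ expert comparisons.*

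*(b) Fix an integer $j\ge2$ and put $\theta=1+2^{1-j}$. Suppose that at most $u$ elements are within $\delta_{\mathrm n}+j\delta_{\mathrm e}$ of $M$. Then a deterministic algorithm finds an element within $2\delta_{\mathrm e}$ of $M$ with at most $2n^2/m$ naïve and $O(m^\theta+u^\theta\log r+u^{3/2})$ expert comparisons.*

PROOF. Run Algorithm 3 with $\Delta=0$ in (a) and $\Delta=j\delta_{\mathrm e}$ in (b).

*Correctness.* Suppose that an unprotected leader $y$ were within $\delta_{\mathrm n}$ of $M$. Then $y$ and the $u$ protected leaders would all be within $\delta_{\mathrm n}+\Delta$ of $M$, contradicting the hypothesis. So $y$ is not $M$ and did not beat $M$. Hence $M$ is never discarded.

*Progress.* Let $a=|A|$ at the start of iteration $i$. Since $4u\le h\le a$, the groups with protected leaders contain at most $u\lceil a/h\rceil\le2ua/h\le a/2$ elements. In every other group, the leader and the elements it beat make up at least half of the group. Thus at least $a/4$ elements are discarded. It follows that $a\le n(3/4)^i$ and that there are $O(\log r)$ iterations.

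*Naïve cost.* If $h=a$, step 2 makes no comparisons. Otherwise $h\ge m(3/4)^i$, and each element plays fewer than $a/h$ games. The iteration then costs at most
$$\frac{a^2}{2h}\le\frac{n^2}{2m}\left(\frac34\right)^i .$$
These bounds sum to at most $2n^2/m$.

*Expert cost.* In iteration $i$ we have $h\le4u+m(3/4)^i$.

In (a), step 3 selects the top $u$ leaders with $O(h)$ comparisons [6]. To handle ties, we never ask a comparison whose outcome follows by transitivity from earlier answers in the same selection. The answers are then acyclic and agree with some linear order that refines the order by value, so the selection algorithm applies. A knockout tournament finishes with fewer than $4u$ comparisons.

In (b), step 3 ranks the leaders with error $j\delta_{\mathrm e}$, using $O(h^\theta)$ comparisons [2], and protects the top $u$. Then 2-MaxFind finishes with $O(u^{3/2})$ comparisons.

Summing over the iterations gives both bounds. □

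For example, let $u=\sqrt n$ and keep the expert budget $O(u^{3/2})$ of [3]. With exact experts, choosing $m=u^{3/2}$ lowers the naïve count from $4n^{3/2}$ to $2n^{5/4}$. Under the hypothesis of (b) with $j=3$, choosing $m=u^{6/5}$ lowers it to $2n^{7/5}$.

### 4.4 Lower Bounds

The next theorem places no restriction on when the experts are consulted or on what they are asked.

THEOREM 3. *Let $\delta_{\mathrm n}>2\delta_{\mathrm e}$, $\gamma\in(0,1)$, and $C=128/\gamma^2$. Suppose that an $(N,E,\varepsilon)$-algorithm exists, with $0\le\varepsilon<\gamma/2$ and $1\le E\le n/C$.*

*(a) If $\delta_{\mathrm e}>0$, then $N>(1-\gamma)\,n\,\kappa(Cr)$.*

*(b) If $\delta_{\mathrm e}=0$, then $N>\min\{(1-\gamma)\,n\,\kappa(Cr),\ n^2/(CE)\}$.*

PROOF. Put $k=\kappa(Cr)$, and suppose that $N$ is at most the stated quantity.

*The instances.* Choose $\zeta>0$ with $2\zeta\le\delta_{\mathrm n}$ and $\zeta<\delta_{\mathrm n}-2\delta_{\mathrm e}$. In case (a), require also $2\zeta\le\delta_{\mathrm e}$.

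For $x\in L$ and a linear order $\sigma$ of $L$, define the instance $I(x,\sigma)$ as follows. The element $x$ has value $0$. The others have distinct values in $(-\delta_{\mathrm n}-\zeta,-\delta_{\mathrm n}+\zeta)$, decreasing along $\sigma$, and exactly the first $u-1$ of them have value at least $-\delta_{\mathrm n}$. These $u-1$ elements are the rivals.

The promise holds, and $x$ is the only acceptable output. On pairs that avoid $x$, every naïve answer is allowed. On the same pairs, every expert answer is allowed in case (a), whereas the experts follow $\sigma$ in case (b).

*The reference run.* Fix the random choices of the algorithm and draw $\sigma$ uniformly. Answer the comparisons one at a time by the following rules:

- A naïve comparison is won by the element with fewer naïve wins so far, with ties broken by index.
- An expert comparison is decided by index in case (a), and by $\sigma$ in case (b).

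Stop the run if it is about to exceed either budget. On the instance $I(x,\sigma)$, our adversary follows these rules whenever the model allows it, and answers correctly otherwise.

Let $T$ be the set of elements shown to experts in the reference run, so $|T|\le2E$. Let $B_x$ be the set of elements that beat $x$ in naïve comparisons. Call $x$ *hidden* if it is neither in $T$ nor the output and, in case (b), if also $B_x\cap T=\emptyset$.

Suppose that $x$ is hidden and that all elements of $B_x$ are rivals in $I(x,\sigma)$. Then every reference answer is allowed on that instance. The actual run therefore coincides with the reference run, and the algorithm fails.

*Most elements are hidden.* In case (a), at most $2E+1\le\gamma n/2$ elements are not hidden.

In case (b), put $D=\lfloor8N/(\gamma n)\rfloor+1$. The first $D$ wins of the elements of $T$ account for at most $2ED$ defeated elements. Any later win of an element of $T$ is against an element that already has at least $D$ wins, and at most $N/D$ elements ever have that many. Since $N\le n^2/(CE)$, the number of elements that are not hidden is at most
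$$2E+1+2ED+\frac ND\le5E+\frac{16EN}{\gamma n}+\frac{\gamma n}8\le5E+\frac{\gamma n}4\le\frac{\gamma n}2 .$$

In both cases $\sum_x|B_x|\le N\le(1-\gamma)nk$, so at least $\gamma n$ elements have $|B_x|\le k-1$. At least $\gamma n/2$ of these are hidden.

*The probability of failure.* Condition on the transcript of the reference run, and take a hidden $x$ with $j=|B_x|\le k-1\le u-1$. In case (a), the transcript is independent of $\sigma$. In case (b), it constrains only the relative order of $T$, which is disjoint from $B_x\cup\{x\}$.

In both cases, then, the positions of $B_x$ in the order induced on $L\setminus\{x\}$ form a uniformly random $j$-subset. All elements of $B_x$ are rivals with probability
$$\prod_{i=1}^{j}\frac{u-i}{n-i}\ge\left(\frac u{3n}\right)^j\ge(3r)^{-(k-1)} .$$
The first inequality is trivial for $j=0$. For $j\ge1$, the geometric mean of $u-1,\dots,u-j$ is at least $((u-1)!)^{1/(u-1)}\ge u/3$.

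Averaging over $\sigma$, a uniformly random $x$, and the random choices of the algorithm, we obtain
$$\varepsilon\ge\frac\gamma2\,(3r)^{-(k-1)} .$$
If $k=1$, this contradicts $\varepsilon<\gamma/2$. If $k\ge2$, the definition of $k$ gives
$$\varepsilon<(Cr)^{-(k-1)}\le\frac3C\,(3r)^{-(k-1)}\le\frac\gamma2\,(3r)^{-(k-1)},$$
which is again a contradiction. □

COROLLARY 1. *Let $\delta_{\mathrm n}>2\delta_{\mathrm e}$, $0\le\varepsilon\le1/4$, and $E\le n/288$, and let $c$ be a sufficiently large absolute constant.*

*(a) If $\delta_{\mathrm e}>0$ and $E\ge cu\min\{\sqrt u,\log(1/\varepsilon)\}$, then*
$$N^*(E,\varepsilon)=\Theta(n\kappa(r)).$$

*(b) Consider a sequence of parameters as in (a) with $E=o(n)$. Suppose that either $\varepsilon=0$, or $|\log(\varepsilon r^j)|\to\infty$ for every fixed integer $j\ge0$. Then*
$$N^*(E,\varepsilon)=(1+o(1))\,n\kappa(r).$$

*(c) If $\delta_{\mathrm e}=0$ and $E\ge cu\log r$, then*
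$$N^*(E,\varepsilon)=\Theta\big(\min\{n\kappa(r),\ n^2/E\}\big).$$

PROOF. The lower bounds in (a) and (c) follow from Theorem 3 with $\gamma=2/3$, because $\kappa(288r)\ge\kappa(r)/10$ for $r\ge2$. The upper bound in (a) is Theorem 1(a). For (c), use either Theorem 2(a) with $m=\Theta(E)$, or the first phase of Theorem 1(a) followed by an expert knockout tournament.

In (b) we have $r\to\infty$ and $\varepsilon\to0$. Fix $\gamma$, and let $C$ be the larger of the constants in Theorems 1(b) and 3. Eventually
$$(1-\gamma)n\kappa(Cr)\le N^*(E,\varepsilon)\le(1+\gamma)n\kappa(r/C).$$
It suffices to show that $\kappa(r/C)/\kappa(Cr)\to1$. This is immediate for $\varepsilon=0$, and along any subsequence on which $\ell/\log r\to\infty$. Along a subsequence on which $\ell/\log r$ is bounded, the two values can differ only if $(r/C)^j<1/\varepsilon\le(Cr)^j$ for a bounded integer $j$. The hypothesis eventually excludes this. □

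Setting $\varepsilon=0$ in (a) shows that, in this range of parameters, deterministic algorithms with imprecise experts need $\Omega(nu)$ naïve comparisons. So neither the randomness in Theorem 1 nor the wider promise in Theorem 2(b) can simply be dropped.

COROLLARY 2. *Let $\delta_{\mathrm n}>2\delta_{\mathrm e}>0$ and $u\ge2$, and fix $\varepsilon\in(0,1/4]$. The optimal monetary cost is $\Theta(c_{\mathrm n}n+c_{\mathrm e}u)$.*

PROOF. The upper bound is Theorem 1(a). For the lower bound, fix a set of $u$ elements. Give a uniformly random one of them, $x$, the value $0$, and give the others the value $-\delta_{\mathrm n}$. Give all remaining elements the value $-3\delta_{\mathrm n}$.

Let the workers answer by index whenever the model allows it. The run is independent of $x$ until $x$ is shown to an expert, so the success probability is at most $(2E+1)/u$. Hence $E\ge(3u/4-1)/2\ge u/8$, and in particular $E\ge1$.

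Moreover, by Theorem 3 with $\gamma=2/3$, either $E>n/288$ or $N>n/3$. Since $c_{\mathrm e}\ge c_{\mathrm n}$, the cost is $\Omega(c_{\mathrm n}n)$ in both cases. □

## 5. CONCLUSIONS

The factor $u$ in the naïve cost of [3] is the price of demanding certainty when the experts are imprecise. Under the hypotheses of Corollary 1, allowing failure probability $\varepsilon$ replaces it by $\kappa(n/u)$. Exact experts with a budget $E$ cap it at $O(n/E)$, even for deterministic algorithms.

Three questions remain open here: the leading constant when $\varepsilon=\Theta((u/n)^j)$, the trade-off for exact experts with budgets between $u$ and $u\log(n/u)$, and the effect of residual errors. We have also not tried to minimize the number of batches sent to the platform.

## APPENDIX

## A. CORRUPTED ELEMENTS

Lemmas 1–4 use only the fact that at most $u-1$ fixed elements can beat $M$. They therefore apply to the model of Dang and Huang [7], with $u=k+1$ and $M$ the uncorrupted maximum. Those authors conjecture a lower bound of the form $\Omega(k\operatorname{polylog}k)$ for randomized algorithms. No such superlinear bound holds at a constant failure probability.

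COROLLARY 3. *Fix $\varepsilon\in(0,1/2]$. For all $n>2k+1$, $O(n)$ comparisons suffice to find $2k+1$ elements that contain the uncorrupted maximum with probability at least $1-\varepsilon$.*

PROOF. If $u<2/\varepsilon$, use Lemma 1. Otherwise apply Lemma 4 with $\gamma=\varepsilon$. If more than $2u-1$ elements remain, keep a uniformly random subset of that size. This step loses $M$ with probability at most
$$1-\frac{2u-1}{(2+\varepsilon)u}\le\frac\varepsilon2+\frac1{2u}\le\frac{3\varepsilon}4 .$$
Lemma 4 contributes at most $\varepsilon/4$ more. Pad the output if it has fewer than $2k+1$ elements. □

## B. DEFERRED PROOF

### B.1 Proof of Lemma 5

All comparisons are made by experts. We proceed in stages $j=1,2,\dots$ while at least six elements survive. Let $a$ be the number of survivors at the start of stage $j$, and put $\beta_j=\varepsilon2^{-j-2}$. The stage has two steps.

1. Repeat $\lceil6\ln(1/\beta_j)\rceil$ times: choose a uniformly random survivor as pivot, compare it with all other survivors, and discard those that it beats.
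2. Run Weigh$(A,\lfloor a/6\rfloor,1,\beta_j)$.

When fewer than six elements remain, return a winner of their all-play-all tournament.

Each stage leaves at most $a/2$ elements and, by Lemma 3, costs $O(a(\ell+j))$. The total cost is $O\big(\sum_js2^{-j}(\ell+j)\big)=O(s\ell)$ in every execution.

Call an element *good* if it is within $\delta_{\mathrm e}$ of $M$. Once a good pivot has been used, every survivor is within $2\delta_{\mathrm e}$ of $M$, so the output is acceptable. The output is also acceptable if $M$ reaches the final tournament. A failure therefore requires a stage in which no pivot is good and $M$ is discarded. A pivot that is not good cannot beat $M$, so this must happen in step 2.

Suppose that more than $a/6$ good elements remain after step 1. Then every pivot of the stage was drawn from a set in which more than one sixth of the elements were good. The probability that this happens and no pivot is good is at most $(5/6)^{6\ln(1/\beta_j)}\le\beta_j$.

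Otherwise at most $\lfloor a/6\rfloor$ good elements remain, including $M$, and only these can beat $M$. By Lemma 3, step 2 then discards $M$ with probability at most $\beta_j$.

The total failure probability is at most $2\sum_{j\ge1}\beta_j=\varepsilon/2$. □
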